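\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\title{Trimming Alone Can Make Decentralized TD Learning\\ Diverge on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the step sizes that are safe for Byrd-TD($\lambda$), the trimmed-mean decentralized temporal-difference (TD) algorithm of Wu, Shen, Chen and Ling. Their guarantee needs a step size that is doubly exponentially small in the number $N$ of honest agents. We show that, in the worst case over directed networks satisfying their assumptions, the critical step size is $N^{-\Theta(N)}$. The divergent examples contain no Byzantine agent, and all agents share one trajectory and one initial model. Three features suffice when $\lambda<1$ and the discount factor is close to one, and fourteen suffice for every $\lambda$ and every discount factor. The number three is optimal: with no attackers and at most two features, a step size inversely proportional to the maximum in-degree is safe on every network. The same holds in any dimension if trimming is switched off. Our networks are purpose-built, and their constants are large.
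\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning is the standard tool for evaluating a policy from a stream of observations. With on-policy samples and linear function approximation it is stable, because its mean update is governed by a negative definite matrix \cite{tvr}. In the multi-agent version, the agents observe the same states but receive private rewards, and they average their parameters over a network \cite{doan}.

Averaging offers no protection against Byzantine agents, which may send arbitrary messages. Wu, Shen, Chen and Ling \cite{wu} therefore replace it by the coordinate-wise trimmed mean. They prove that the resulting algorithm, Byrd-TD($\lambda$), reaches a neighborhood of the TD fixed point at nearly the centralized rate. The price is a condition on the step size. When each agent trims one value from each side, the permitted step size is doubly exponentially small in the network size.

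One may suspect that this condition comes only from the proof. All agents apply the same TD matrix at every step, and that matrix is stable on average. Slow mixing should then delay consensus without making anything grow. We confirm this for plain averaging. For trimming it is false, even when every agent is honest. The step-size condition of \cite{wu} can be relaxed by one exponential, and the remaining exponential is necessary.

\subsection{Related works}

Finite-time bounds for decentralized TD without attackers appear in \cite{doan,sun} and, for time-varying directed networks, in \cite{lin}. They involve the mixing rate of the network. The negative results we know for Byzantine policy evaluation concern bias. Hairi et al.\ \cite{hairi} show that the value function of the average honest reward cannot be recovered exactly. Figura et al.\ \cite{figura} give an attack under which coordinate-wise trimming overestimates the reward by a bounded amount.

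In optimization, trimming is used by BRIDGE \cite{bridge}. The constant-step analysis in \cite{redgraf} covers this rule for condition numbers close to one, and RESIST \cite{resist} inserts several filtering rounds between gradient steps. Wu, Chen and Ling \cite{ios} show that robust rules can freeze a disagreement among honest agents. Boudou et al.\ \cite{boudou} show that non-affine aggregation at a server destroys monotonicity, using losses with different Hessians. We know of no earlier example in which trimming causes divergence with no attacker and a common update matrix, and of no matching bounds on the critical step size.

Several of our tools are classical. Our consensus lemma is the propagation argument of Vaidya, Tseng and Liang \cite{vtl}, with its duration bounded by the network diameter. Exponential growth from repeatedly enclosing a rotated box in a new box is the wrapping effect of interval arithmetic \cite{moore}. Our median circuits use the Baker--Pixley interpolation argument \cite{bp}. That a coordinate-wise rule can respect convex hulls in the plane but not in space is known; see \cite{cfn} for the midpoint rule. Our task is to make a fixed network of honest agents produce the wrapping effect, with wiring that does not depend on the step size.

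\subsection{Our contributions}

Let $\Delta_\G$ be the largest number of values that an agent averages, and let $\tau_\G$ be the network diameter of \cite{wu}.

1. We construct attack-free directed networks, for every large $\Delta_\G$, on which Byrd-TD($\lambda$) diverges along every trajectory for every constant step size between $(\Delta_\G-1)^{-\tau_\G+O(1)}$ and $c/\Delta_\G$. The construction needs three features if $\lambda<1$ and the discount factor is near one, and fourteen in general. For slowly decreasing schedules it gives an exponentially long transient.

2. We prove that a step size of order $1/(\tau_\G\Delta_\G^{\tau_\G})$ is safe against every attack allowed in \cite{wu}, and that the asymptotic error keeps its dependence on the network. The two bounds match in the exponent.

3. We prove that, without attackers, a step size of order $1/\Delta_\G$ is safe on every network if there are at most two features or if nothing is trimmed.

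\section{Decentralized TD with Trimming}

This section recalls the algorithm and explains the source of the instability.

\subsection{Preliminaries on TD($\lambda$)}

Let $s^0,s^1,\dots$ be a trajectory of a finite Markov chain with features $\phi(s)\in\mathbb{R}^D$. Fix $\gamma\in(0,1)$ and $\lambda\in[0,1]$, and put
\[
z^k:=\sum_{j=0}^k(\gamma\lambda)^{k-j}\phi(s^j),\qquad
\psi^k:=\gamma\phi(s^{k+1})-\phi(s^k),\qquad
\A^k:=z^k(\psi^k)^\top .
\]
There are $N$ honest agents, forming the set $\mathcal N$, and $B$ Byzantine agents. Honest agent $n$ receives the reward $r_n^k=\mathcal R_n(s^k,s^{k+1})$. The global reward $\mathcal R$ is the average of the $\mathcal R_n$, and $\bar r^k:=\mathcal R(s^k,s^{k+1})$. Given deterministic step sizes $\eta^k>0$, centralized TD($\lambda$) is
\[
\theta_{\rm c}^{k+1}=\theta_{\rm c}^k+\eta^k(\A^k\theta_{\rm c}^k+\bar r^kz^k),\qquad \theta_{\rm c}^0=\theta^0 .
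\]
We write $S_k:=\sum_{j<k}\eta^j$. The symbol $\circ$ is the entrywise product. Norms are Euclidean unless stated otherwise.

\subsection{The algorithm Byrd-TD($\lambda$)}

The agents communicate over a directed graph $\G$. Honest agent $n$ has $N_n$ honest and $B_n$ Byzantine in-neighbors. In each coordinate it deletes the $q_n$ largest and the $q_n$ smallest received values, and averages the rest with its own value. This is an average of $N_n^*:=N_n+B_n-2q_n+1$ numbers. Denoting the resulting vector by $\operatorname{agg}_n$, the update is
\[
\theta_n^{k+1}=\operatorname{agg}_n(\theta^k)+\eta^k(\A^k\theta_n^k+r_n^kz^k),\qquad \theta_n^0=\theta^0 .
\]
Aggregation commutes with translations, so the deviations $x_n^k:=\theta_n^k-\theta_{\rm c}^k$ satisfy
\begin{equation}\label{eq:x}
x_n^{k+1}=\operatorname{agg}_n(x^k)+\eta^k\big(\A^kx_n^k+(r_n^k-\bar r^k)z^k\big),\qquad x_n^0=0 .
\end{equation}
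We call the last term the \emph{increment}. We set $\Delta_\G:=\max_nN_n^*$ and $\bar\theta^k:=\frac1N\sum_n\theta_n^k$.

\subsection{Why can trimming cause divergence?}

The following picture is informal. Place agents at the corners of the cube $[-1,1]^3$. When $\gamma$ is near one, TD increments can act almost as small rotations. A small rotation in the $(1,3)$-plane widens the shadow of the cube on the $(1,2)$-plane in direction $1$. A rotation in the $(2,3)$-plane widens it in direction $2$. Averaging two suitable rotated corners gives a point $(1+h,1+h,*)$ with $h>0$. The points $(1+h,*,1+h)$ and $(*,1+h,1+h)$ arise in the same way. The coordinate-wise median of the three is $(1+h,1+h,1+h)$, a corner of a larger cube. Repetition gives exponential growth, unless the network contracts the cube faster than the increments expand it.

\section{Theoretical Analysis}

We state the assumptions and the main results here. Section~\ref{sec:sketch} gives the construction, and the appendices contain the proofs.

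\subsection{Assumptions and the stationary point}

Our assumptions are those of \cite{wu}, with linear independence of the features made explicit.

\begin{Assumption}[Markov chain]\label{a:chain}
The chain is irreducible and aperiodic.
\end{Assumption}

\begin{Assumption}[Reward variation]\label{a:reward}
$\frac1N\sum_n|\mathcal R_n(s,s')-\mathcal R(s,s')|^2\le\delta^2$ for all $s,s'$.
\end{Assumption}

\begin{Assumption}[Features]\label{a:feat}
The vectors $\phi(s)$ span $\mathbb R^D$ and satisfy $\|\phi(s)\|\le1$.
\end{Assumption}

\begin{Assumption}[Network]\label{a:net}
Every honest $n$ has $B_n\le q_n<N_n/3$. After the Byzantine agents and any $q_n$ further in-edges of each honest $n$ are deleted, some agent reaches all others by paths of length at most $\tau_\G$.
\end{Assumption}

We take $\tau_\G$ to be minimal. Let $\delta_\infty:=\max_{n,s,s'}|\mathcal R_n(s,s')-\mathcal R(s,s')|\le\sqrt N\delta$, and let $D_\G:=N/\min_nN_n^*-1$ be the degree of network unsaturation.

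Assumption~\ref{a:feat} gives $\|z^k\|\le1/(1-\gamma\lambda)$ and $\|\A^k\|\le a_0:=2/(1-\gamma\lambda)$. We also use two standard consequences of Assumptions~\ref{a:chain} and~\ref{a:feat} \cite{bt,tvr}. There are a matrix $\A^*$ and constants $\sigma_0,C_{\rm mix}>0$ such that, for all $y$ and $i$,
\begin{equation}\label{eq:mix}
y^\top\A^*y\le-\sigma_0\|y\|^2,\qquad
\sum_{l\ge i}\big\|\E[\A^l\mid s^0,\dots,s^i]-\A^*\big\|\le C_{\rm mix}.
\end{equation}
In particular, TD($\lambda$) has a unique stationary point $\theta_\lambda^\infty$.

Theorems 1 and 2 of \cite{wu} give an asymptotic squared error $O(D_\G\delta^2)$ for step sizes with $(\eta^k)^2=O((1-\mu)/N^2)$. There $\mu=(1-\mu_0^{\tau_\G H_\G})^{2/(\tau_\G H_\G)}$, where $\mu_0\le1/2$ and $H_\G$ counts the subgraphs in Assumption~\ref{a:net}. If all $q_n=1$, then $H_\G\ge4^N$.

\subsection{Main results}

\begin{Theorem}[Divergence without attackers]\label{t:lower}
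Consider either of the following cases:
\begin{enumerate}
\item[(a)] $D=3$, $\lambda\in[0,1)$ and $\gamma\in[\gamma_0(\lambda),1)$, for a suitable $\gamma_0(\lambda)<1$;
\item[(b)] $D=14$, with arbitrary $\lambda\in[0,1]$ and $\gamma\in(0,1)$.
\end{enumerate}
There are a chain and features satisfying Assumptions~\ref{a:chain} and~\ref{a:feat}, and constants $c,C>0$, with the following property. For all integers $\Delta\ge C$ and $L\ge1$, there is a network satisfying Assumption~\ref{a:net} with
\[
B=0,\qquad q_n=1,\qquad \Delta_\G=\Delta,\qquad L\le\tau_\G\le L+C,\qquad N\le C(\Delta+L).
\]
Put $\Lambda:=(\Delta-1)^L$. For every global reward and every $\delta>0$, there are local rewards with $\delta_\infty\le\delta$ such that $\bar\theta^k=\theta_{\rm c}^k$ and
\begin{equation}\label{eq:lower}
\Big(\frac1N\sum_{n}\|\theta_n^k-\bar\theta^k\|^2\Big)^{1/2}\ge c\,\delta\,(e^{cS_k}-4)
\qquad\text{whenever } k\le\Lambda\text{ or }\eta^k\ge1/\Lambda .
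\end{equation}
This holds for every $\theta^0$, every trajectory, and every schedule with
\begin{equation}\label{eq:sched}
\eta^0\le c/\Delta,\qquad 1\le\eta^k/\eta^{k+1}\le1+c .
\end{equation}
\end{Theorem}

Thus every constant step size in $[1/\Lambda,c/\Delta]$ leads to geometric divergence. The next theorem shows that the lower end of this interval is close to the true threshold.

\begin{Theorem}[A sufficient step size under attacks]\label{t:upper}
Let Assumptions~\ref{a:chain}--\ref{a:net} hold, and put $T_\G:=\tau_\G\Delta_\G^{\tau_\G}$. There are $c,C>0$, depending only on the chain, the features, $\gamma$ and $\lambda$, such that the following holds. If $\eta^0\le c/T_\G$ and $1\le\eta^k/\eta^{k+1}\le1+1/(8T_\G)$, then under every attack and for all $k$,
\begin{align}
\max_{n,m\in\mathcal N}\|\theta_n^k-\theta_m^k\|&\le 16a_0T_\G\,\delta_\infty\,\eta^k,\label{eq:cons}\\
\E\max_{n\in\mathcal N}\|\theta_n^k-\theta_{\rm c}^k\|^2&\le CD_\G\delta^2+C(T_\G\eta^0\delta_\infty)^2.\label{eq:err}
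\end{align}
If also $\eta^k\to0$ and $S_k\to\infty$, the upper limit of the left side of \eqref{eq:err} is at most $CD_\G\delta^2$.
\end{Theorem}

Slow mixing alone cannot explain Theorem~\ref{t:lower}. Without attackers, divergence at such small step sizes needs both trimming and a third feature.

\begin{Theorem}[Two features, or no trimming]\label{t:plane}
Let Assumptions~\ref{a:chain} and~\ref{a:feat} hold. Let $\G$ be any network with $B=0$ and $2q_n<N_n$. Suppose that $D\le2$, or that all $q_n=0$. There are $c,C>0$, depending only on the chain, the features, $\gamma$ and $\lambda$, such that every nonincreasing schedule with $\eta^0\le c/\Delta_\G$ gives
\[
\E\max_n\|\theta_n^k-\theta_{\rm c}^k\|^2\le C\delta_\infty^2\qquad\text{for all }k .
\]
\end{Theorem}

Let $\eta_{\rm crit}(\G)$ be the infimum of the constant step sizes for which some rewards, initial model and attack make $\E\max_n\|\theta_n^k\|^2$ unbounded.

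\begin{Corollary}\label{c:main}
Fix the chain and the features of Theorem~\ref{t:lower}.
\begin{enumerate}
\item[(i)] The infimum of $\eta_{\rm crit}(\G)$ over networks that satisfy Assumption~\ref{a:net} and have at most $N$ honest agents is $N^{-\Theta(N)}$. This remains true if only networks with $B=0$ are allowed.
\item[(ii)] There are $a,c'>0$ such that, on the instances of Theorem~\ref{t:lower} with $\mathcal R=0$, $\|\theta^0\|=1$ and $\delta\le c'$, every schedule satisfying \eqref{eq:sched} has
\[
\frac1N\sum_n\|\theta_n^k-\theta_\lambda^\infty\|^2\ge c'\delta^{2-a}\qquad\text{for all }k\le\Lambda .
\]
\end{enumerate}
\end{Corollary}

\begin{Remark}[Sample complexity]
Fix $\Delta$ and take $\delta=N^{-2/a}$ in part (ii). Since $D_\G\le N$, the error exceeds the asymptotic level $O(D_\G\delta^2)$ by a factor $\Omega(N)$ during the first $e^{\Omega(N)}$ steps. No choice of schedule within \eqref{eq:sched} avoids this.
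\end{Remark}

\begin{Remark}[Gradient descent]
The analysis in Appendix~\ref{app:lower} uses only that the $\A^k$ are bounded and satisfy \eqref{eq:window}. It therefore also applies to the constant matrix $\A^k=\C-4\I$ of case (b). So trimmed-mean decentralized gradient descent \cite{bridge} obeys the same lower bound, without attackers, on strongly convex quadratics with a common Hessian.
\end{Remark}

\section{Proof Sketch and Construction}\label{sec:sketch}

Theorem~\ref{t:upper} follows from a contraction of the honest agents' bounding box every $\tau_\G$ steps. Theorem~\ref{t:plane} holds because one mixing matrix describes all coordinates, so that mixing commutes with the TD matrices.

For Theorem~\ref{t:lower} we maintain an expanding box. A \emph{pacemaker} on each face sets the position of that face. \emph{Lines} hold delayed copies of the corners, which the increments have moved in the meantime. Some averages of these copies, the \emph{scouts}, lie beyond two faces at once. This lets median circuits assemble new corners from the pacemakers' coordinates. Finally, long \emph{leak chains} from a root ensure Assumption~\ref{a:net}, while shrinking the box only at rate $1/\Lambda$. In this section and in Appendix~\ref{app:lower}, $\|\cdot\|$ is the maximum norm or its induced matrix norm.

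\subsection{Construction of the Markov chain}

We first fix a \emph{template}. It consists of a matrix $\C$ with zero diagonal and off-diagonal entries $\pm1$, numbers $\alpha$ and $\varrho$, a finite set $\mathcal L$ of lags, and a smooth $1$-periodic matrix function $\tA(t)$ with mean $\C-\alpha\I$.

\medskip\noindent\textbf{Case (a).} Let $\C$ be the skew-symmetric $3\times3$ matrix with ones above the diagonal. Take $\alpha=0$, $\varrho=1/2$, $\mathcal L=\{1/60,2/60,\dots,1\}$ and $\tA(t)=\C+\mathbf Q'(t)$, where $\mathbf Q$ is skew-symmetric and
\[
Q_{12}=32\sin(40\pi t),\qquad Q_{13}=32\sin(30\pi t),\qquad Q_{23}=32\sin(24\pi t).
\]

\noindent\textbf{Case (b).} Let $\C$ be Paley's symmetric conference matrix of order $14$, which satisfies $\C^2=13\I$ \cite{paley}. Take $\alpha=4$, $\varrho=1/3$, $\mathcal L=\{1\}$ and $\tA(t)=\C-4\I$.

\medskip
In both cases $\nu:=\varrho(D-1)-\alpha$ is positive. A \emph{corner} is a vector $\sigma\in\{\pm1\}^D$. With $\mathbf e_d$ the $d$-th unit vector, define
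\[
p_d^\pm:=\mathbf e_d\pm\C^\top\mathbf e_d,\qquad
p_d:=\mathbf e_d+\varrho\,\C^\top\mathbf e_d=\tfrac{1+\varrho}2p_d^++\tfrac{1-\varrho}2p_d^- .
\]
The vectors $p_d^\pm$ are corners. A \emph{line} is a pair $(\sigma,\ell)$ of a corner and a lag. Its \emph{lead} in coordinate $d$ at phase $\vartheta$ is
\[
\beta_d(\sigma,\ell,\vartheta):=\int_{\vartheta-\ell}^{\vartheta}[\tA(t)(\sigma_d\sigma-p_d)]_d\,dt .
\]
A \emph{scout} is a set of one or two lines, and its lead is the average of their leads. Let $\K_d(\vartheta)$ be the set of scouts whose corners all have $\sigma_d=1$ and whose lead in coordinate $d$ at phase $\vartheta$ is at least $1/2$. Let $-\K_d(\vartheta)$ be obtained by negating all corners, which leaves the leads unchanged.

\begin{Lemma}\label{l:pair}
For $d\ne e$, any phases $\vartheta,\vartheta'$ and any choice of the two signs, the sets $\pm\K_d(\vartheta)$ and $\pm\K_e(\vartheta')$ intersect.
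\end{Lemma}

The chain has the states $0,\dots,J$. It moves from $s$ to $s+1$ when $s<J-1$, from $J-1$ to $0$ or $J$ with equal probabilities, and from $J$ to $0$. Its cycles have lengths $J$ and $J+1$, so Assumption~\ref{a:chain} holds. The phase at time $k$ is $\vartheta^k:=s^k/J$ modulo $1$.

\begin{Lemma}\label{l:window}
Let $\epsilon>0$. In case (a), let $\gamma$ be sufficiently close to $1$, depending on $\epsilon$ and $\lambda$. There is $c_*>0$ such that, for all large $J$, some features satisfying Assumption~\ref{a:feat} give
\begin{equation}\label{eq:window}
\Big\|\frac1{c_*J}\sum_{j=k-i}^{k-1}\A^j-\int_{\vartheta^k-i/J}^{\vartheta^k}\tA(t)\,dt\Big\|\le\epsilon
\qquad(0\le i\le\min\{k,2J\})
\end{equation}
on every trajectory.
\end{Lemma}

\subsection{Construction of the network}

The agents are grouped into \emph{cells}. Agents in one cell have the same reward and hear the same number of agents from each cell. They therefore always have a common deviation, written $x_c^k$. Put $\kappa:=1/\Delta$. We use the five kinds of cells below. Here $x$ is the cell's own value in some coordinate, and $a,b,b'$ denote its input cells as well as their values.

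\begin{center}
\begin{tabular}{lll}
\hline
Kind & Each agent hears & Aggregate with $q_n=1$\\
\hline
root & $4$ cell-mates & $x$\\
follower & $4$ agents of $a$ & $(x+2a)/3$\\
averaging, weights $i:j$ & $i+1$ agents of $a$, $j+1$ of $b$ & $(x+ia+jb)/(i+j+1)$\\
median & a cell-mate, one agent each of $a,b,b'$ & $(x+m+m')/3$\\
pacemaker & $\Delta-1$ cell-mates, $2$ agents of $a$ & $(1-\kappa)x+\kappa a$\\
\hline
\end{tabular}
\end{center}

In the fourth row, $m$ is the median of $a,b,b'$, and $m'$ lies between $x$ and $m$. This is seen by sorting the four received values. If inputs of a median cell coincide, distinct agents of that input are used. Averaging and median cells are called \emph{gates}.

\begin{Lemma}[cf.\ \cite{bp}]\label{l:helly}
Let $\mathcal F$ be a finite family of nonempty, pairwise intersecting sets of real variables. There is a formula built from medians of three whose value is at least $\min_{g\in F}y_g$, for every $F\in\mathcal F$ and every assignment $y$.
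\end{Lemma}

The network consists of one root and the following parts.
\begin{enumerate}
\item \emph{Pacemakers.} There is one pacemaker cell for each $g\in\{\pm p_1,\dots,\pm p_D\}$. Its label is $g$, and we also call the cell $g$.
\item \emph{Lines.} The line $(\sigma,\ell)$ is a sequence of $\lceil2\ell J/3\rceil$ followers, all with label $\sigma$. Each follows the previous one, and the first follows the cell $\T_\sigma$ defined below.
\item \emph{Scouts.} A scout with one line is the last cell of that line. A scout with two lines is a $1:1$ averaging cell of their last cells.
\item \emph{Targets.} For a corner $\sigma$, consider the set of all pacemakers together with the sets
\begin{equation}\label{eq:family}
\K_d(\vartheta)\cup\{\sigma_dp_d\},\qquad (-\K_d(\vartheta))\cup\{\sigma_dp_d\}\qquad(1\le d\le D,\ \vartheta\in\mathbb R).
\end{equation}
There are finitely many scouts, so this family is finite. Its sets intersect pairwise, either in a pacemaker or by Lemma~\ref{l:pair}. If $\sigma_1=1$, realize the formula of Lemma~\ref{l:helly} by median cells, and call the output cell $\T_\sigma$. Let $\T_{-\sigma}$ be the output of a copy of this circuit in which each pacemaker and scout is replaced by its negative. This copy satisfies Lemma~\ref{l:helly} for the family of $-\sigma$. Finally, $\T_{\pm p_d}$ averages $\T_{\pm p_d^+}$ and $\T_{\pm p_d^-}$, with weights $3:1$ in case (a) and $2:1$ in case (b).
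\item \emph{Leak chains.} Each pacemaker $g$ has cells $(g,1),\dots,(g,L)$. The cell $(g,l)$ averages $(g,l-1)$ and $\T_g$ with weights $1:(\Delta-2)$, where $(g,0)$ is the root. The input of the pacemaker $g$ is $(g,L)$.
\end{enumerate}
The pacemakers and the cells $\T_{\pm p_d}$ have $\Delta$ agents each. All other cells have five. An agent in a cell with label $g$ receives the reward
\begin{equation}\label{eq:reward}
\mathcal R_n(s,s')=\mathcal R(s,s')+\frac{\delta}{2\sqrt D}\,(\gamma\phi(s')-\phi(s))^\top g ,
\end{equation}
and all other agents receive $\mathcal R$.

The pacemakers and the last cells of the lines are called \emph{terminals}. Given real numbers $y$ on the terminals, define the \emph{ideal value} $I_c(y)$ recursively. It is $y_c$ at a terminal and $0$ at the root. At a gate it is the median or the weighted mean of the ideal values of the inputs. Each $I_c$ is monotone and $1$-Lipschitz, and
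\begin{equation}\label{eq:pi}
I_{(g,l)}=\pi_l\,I_{\T_g},\qquad \pi_l:=1-(\Delta-1)^{-l}.
\end{equation}
The last lemma says that the gates lag only slightly behind their ideal values.

\begin{Lemma}\label{l:track}
Fix a coordinate $d$, assignments $y^0,\dots,y^k$ with $y^0\le0$, and numbers $W^0,\dots,W^k\ge0$. Suppose that for all $j<k$:
\begin{itemize}
\item every terminal $c$ has $[x_c^j]_d\ge y_c^j$ and $y_c^{j+1}\le y_c^j+W^j$;
\item the increment of every gate at time $j$ has norm at most $W^j$, and $W^{j+1}\ge\frac56W^j$.
\end{itemize}
Then every gate has $[x_c^k]_d\ge I_c(y^k)-C_0W^k$, where $C_0$ depends only on the template.
\end{Lemma}

\section{Conclusions}

On worst-case directed networks, the critical step size of Byrd-TD($\lambda$) is $N^{-\Theta(N)}$, and the trimming rule forces this without help from any attacker. Three is the smallest number of features for which it can do so. Our networks have very large constants, and we make no claim about typical topologies. We leave open whether attack-free divergence at such step sizes occurs on undirected networks, and whether three features suffice for every discount factor.

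\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Divergence without Attackers: Proof of Theorem~\ref{t:lower}}\label{app:lower}

\subsection{Verification of the assumptions}

Negating all labels defines a symmetry of the wiring of the cells, which we call the \emph{mirror}. It preserves cell sizes, fixes the root and negates $\mathcal R_n-\mathcal R$. Hence the global reward is $\mathcal R$, and \eqref{eq:reward} gives $\delta_\infty\le\delta$. Aggregation is an odd map, so by \eqref{eq:x} mirror cells have opposite deviations at all times. In particular, the root has deviation $0$ and $\bar\theta^k=\theta_{\rm c}^k$.

Every agent has $N_n\ge4>3q_n$, and $\Delta_\G=\Delta$ when $\Delta\ge5$. Once $J$ is fixed, $N$ equals $4D\Delta+10DL$ plus a constant.

Now delete one in-edge of each agent. The root loses five edges, so one of its agents loses at most one out-edge within the root. That agent reaches the whole root in two steps. Further, an agent that originally heard two reached agents is reached one step later. This gives all leak chains and pacemakers within $L+3$ steps.

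Next assign $1$ to the pacemakers and $0$ to the other terminals. Every $\T_\sigma$ then has ideal value $1$, because the set of all pacemakers belongs to its family. A median cell with value $1$ has two inputs with value $1$. By induction every such cell is reached, including each $\T_\sigma$. The lines, the scouts and the remaining gates follow within a number of steps independent of $L$ and $\Delta$. Thus Assumption~\ref{a:net} holds with $\tau_\G\le L+C$. No edge enters the root, and every path from the root to a pacemaker traverses a leak chain, so $\tau_\G\ge L$.

\subsection{Constants and auxiliary variables}

We first choose $\epsilon\le\min\{\nu/18,1/130\}$, depending only on the template. One more such restriction appears in Step 3. Then we fix $\gamma$ and $c_*$ as in Lemma~\ref{l:window}. We divide $\A^k$ by $c_*$, multiply $\eta^k$ by $c_*$, and divide all deviations by $\delta/(2\sqrt D)$. The increment of a cell is now $\eta^k\A^k(x_c^k+g_c)$, where $g_c$ is its label, or $0$ if it has none.

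Constants in $O(\cdot)$ may depend on the template, $\gamma$, $\lambda$ and $c_*$. They do not depend on $J$, $\Delta$, $L$, the schedule, the trajectory or the time. For example, $\|\A^k\|=O(1)$. We fix a sufficiently large $J$ and require
\begin{equation}\label{eq:small}
\kappa\le J^{-2},\qquad \eta^0\le\kappa J^{-2},\qquad 1\le\eta^k/\eta^{k+1}\le1+J^{-2}.
\end{equation}
These conditions follow from $\Delta\ge C$ and \eqref{eq:sched} for suitable $C$ and $c$.

The half-widths of the box are defined by accumulating the pacemakers' increments:
\[
u^0:=\kappa\one,\qquad u_d^{k+1}:=u_d^k+\eta^k[\A^k(x_{p_d}^k+p_d)]_d .
\]
Put $v^k:=u^k+\one$, $R^k:=\frac1D\sum_dv_d^k$ and $w^k:=\eta^kR^k$. The error budget is
\[
E^0:=2\kappa,\qquad E^{k+1}:=E^k+\kappa\,(C_1w^k+2R^k/\Lambda),
\]
where $C_1=O(1)$ is specified in Step 4.

\subsection{The induction}

We prove the following statements for every $k$ in the range of \eqref{eq:lower}. That range is an initial segment of the integers, since the step sizes do not increase.
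\begin{enumerate}
\item[(I0)] $u^k\ge0$ and $\|v^k-R^k\one\|\le13\epsilon R^k$.
\item[(I1)] Every cell has $\|x_c^k\|\le3R^k$. Every labeled cell has $\|x_c^k-g_c\circ u^k\|\le R^k/J$.
\item[(I2)] $|[x_{p_d}^k]_d-u_d^k|\le E^k$ for all $d$.
\item[(I3)] If $\sigma_d=1$, the last cell $c$ of the line $(\sigma,\ell)$ has
\[
[x_c^k]_d\ge u_d^k-E^k+Jw^k\big(\beta_d(\sigma,\ell,\vartheta^k)-\tfrac12\big).
\]
\item[(I4)] Both $\|x_{\T_\sigma}^k-\sigma\circ u^k\|$ and $\|x_{(g,l)}^k-\pi_l\,g\circ u^k\|$ are at most $E^k+C_1w^k$, for all $\sigma$, $g$ and $l$.
\end{enumerate}
They hold at $k=0$, because $x^0=0$ and $Jw^0=O(\kappa/J)$. Assume that they hold at all times $j<k$. Then $R^j\ge1$, and all increments at time $j$ are $O(w^j)$. By \eqref{eq:small}, the following holds up to time $k$:
\begin{equation}\label{eq:slow}
\frac{w^{j+1}}{w^j}=1+O(J^{-2}),\qquad
\|v^j-v^{i}\|=O(\kappa/J)\,R^{i}\quad\text{if }|j-i|\le2J .
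\end{equation}

\medskip\noindent\textbf{Step 1: the box grows and keeps its shape.}
Put $b:=\varrho+\alpha\ge1/2$. For any vector $v$ with mean $R$,
\[
[(\C-\alpha\I)(p_d\circ v)]_d=\varrho\sum_{e\ne d}v_e-\alpha v_d=\nu R-b(v_d-R).
\]
Let $i$ be a multiple of $J$ with $i+J\le k$. For $i\le j<i+J$, (I1), \eqref{eq:small} and \eqref{eq:slow} give
\[
\eta^j(x_{p_d}^j+p_d)=\eta^i\,p_d\circ v^i+O(w^i/J).
\]
Sum the increments over these $j$, and apply \eqref{eq:window} together with $\|v^i\|\le2R^i$. For large $J$ this yields
\[
v^{i+J}=v^i+J\eta^i\big(\nu R^i\one-b(v^i-R^i\one)+\zeta\big),\qquad \|\zeta\|\le3\epsilon R^i .
\]
Taking means gives $R^{i+J}\ge R^i$. Subtracting the means gives
\[
\|v^{i+J}-R^{i+J}\one\|\le(1-bJ\eta^i)\|v^i-R^i\one\|+6\epsilon J\eta^iR^i .
\]
Since $v^0=R^0\one$, we get $b\|v^i-R^i\one\|\le6\epsilon R^i$ at all multiples of $J$ up to $k$. Consequently every entry of $v$ grows by at least $(\nu-9\epsilon)Jw^i\ge\nu Jw^i/2$ between times $i$ and $i+J$. In particular, $v^i\ge(1+\kappa)\one$ at multiples of $J$.

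Using \eqref{eq:slow} between multiples of $J$, we obtain (I0) at time $k$, as well as
\begin{equation}\label{eq:growth}
R^k\ge\tfrac12e^{\nu(S_k-S_j)/4}R^j\qquad(j\le k).
\end{equation}
It follows that $\sum_{j<k}w^j\le8R^k/\nu$. We also have $\sum_{j<k}R^j/\Lambda=O(R^k)$. If $k\le\Lambda$, this follows from $R^j\le2R^k$. Otherwise it follows from $1/\Lambda=O(\eta^j)$. Therefore
\begin{equation}\label{eq:E}
E^k=O(\kappa R^k)=O(R^k/J^2).
\end{equation}

\medskip\noindent\textbf{Step 2: the pacemakers.}
Put $\xi^j:=x_{p_d}^j-p_d\circ u^j$. The pacemaker rule gives
\[
\xi^{j+1}=(1-\kappa)\xi^j+\kappa\big(x_{(p_d,L)}^j-p_d\circ u^j\big)+f^j ,
\]
where $\|f^j\|=O(w^j)$, and $[f^j]_d=0$ by the definition of $u$. By (I4) and $\|u^j\|\le2R^j$, the middle term has norm at most $\kappa E^j+(E^{j+1}-E^j)$. Coordinate $d$ therefore gives (I2) at time $k$. For the other coordinates, iteration gives
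\[
\|\xi^k\|\le E^k+\kappa^{-1}\max_{j<k}\|f^j\|=E^k+O(\eta^0R^k/\kappa)=O(R^k/J^2).
\]
With the mirror, this proves (I1) for the pacemakers.

\medskip\noindent\textbf{Step 3: the lines.}
Fix a line $(\sigma,\ell)$ and a coordinate $d$. Number its cells $n=1,2,\dots$, with $\T_\sigma$ as cell $0$, and put $\xi_n^j:=[x_n^j]_d-\sigma_du_d^j$. Then
\[
\xi_n^{j+1}=\tfrac13\xi_n^j+\tfrac23\xi_{n-1}^j+f_n^j,\qquad
f_n^j:=\eta^j\big[\A^j\big(x_n^j+\sigma-\sigma_d(x_{p_d}^j+p_d)\big)\big]_d .
\]
Extend this recursion to $j<0$ by $\xi_n^j=-\sigma_d\kappa$ and $f_n^j=w^j=0$. Unrolling it gives
\begin{equation}\label{eq:line}
\xi_n^k=\E_Z\Big[\xi_0^{k-Z}+\sum_{j=k-Z}^{k-1}f_{n(j)}^j\Big].
\end{equation}
Here the trajectory of the chain is fixed. The expectation is over an auxiliary walk $n(j)$ that runs backward in time from cell $n$ and moves to the preceding cell with probability $2/3$. Its time $Z$ to reach cell $0$ is a sum of $n\le J$ independent geometric variables. So $Z$ has mean $3n/2$ and variance $3n/4$, and $\E e^{Z/J}=O(1)$.

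By (I4), $|\xi_0^{k-Z}|\le E^k+C_1w^{k-Z}$. By \eqref{eq:slow}, $w^j\le w^ke^{O((k-j)/J^2)}$. The bracket in \eqref{eq:line} therefore has modulus at most
\begin{equation}\label{eq:crude}
E^k+O\big(w^kZe^{O(Z/J^2)}\big).
\end{equation}
Hence $|\xi_n^k|\le E^k+O(Jw^k)=O(R^k/J^2)$, which proves (I1) for the lines.

We turn to (I3), so let $\sigma_d=1$ and let $n$ be the last cell. Suppose first that $k<2J$. Aggregation does not increase the largest norm, so all deviations are $O(J\eta^0)=O(\kappa/J)$. The right side of (I3) is at most $-\kappa+O(\kappa/J)$, and (I3) follows.

Now let $k\ge2J$. For $k-2J\le j<k$, (I1), \eqref{eq:small} and \eqref{eq:slow} give
\[
f_{n(j)}^j=\eta^k\big[\A^j((\sigma-p_d)\circ v^k)\big]_d+O(w^k/J).
\]
On the event $|Z-\ell J|\le J^{2/3}$, we apply \eqref{eq:window} and then (I0). They show that the bracket in \eqref{eq:line} is at least
\[
-E^k+Jw^k\big(\beta_d(\sigma,\ell,\vartheta^k)-K\epsilon-O(J^{-1/3})\big),
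\qquad K:=4+26\max_t\|\tA(t)\| .
\]
The constant $K$ depends only on the template, and we require $K\epsilon\le1/4$. By Chebyshev's inequality, the complementary event has probability $O(J^{-1/3})$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, it lowers the expectation by at most $O(J^{5/6}w^k)$. This proves (I3) for large $J$.

\medskip\noindent\textbf{Step 4: the gates.}
Fix $d$. For $j\le k$, define on the terminals
\[
y_c^j:=\begin{cases}
u_d^j-E^j+Jw^j\big(\beta_d(\sigma,\ell,\vartheta^j)-\frac12\big),&c\text{ ends a line }(\sigma,\ell)\text{ with }\sigma_d=1,\\
\pm u_d^j-E^j,&c=\pm p_d,\\
-2R^j,&\text{otherwise.}
\end{cases}
\]
Then $y^0\le0$, and $[x_c^j]_d\ge y_c^j$ by (I0)--(I3) and the mirror. The phase moves by at most $1/J$ in one step, and $\beta_d$ is periodic and Lipschitz in the phase. Also $E^j$ is nondecreasing. With \eqref{eq:slow}, these facts give $y_c^{j+1}-y_c^j\le O(w^j)$, with a constant that does not depend on $C_1$. Lemma~\ref{l:track} therefore applies with $W^j$ a constant multiple of $w^j$. It gives
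\begin{equation}\label{eq:gate}
[x_c^k]_d\ge I_c(y^k)-C_1w^k\qquad\text{for every gate }c,
\end{equation}
and this is how $C_1$ is chosen.

By (I0) and \eqref{eq:E}, all entries of $y^k$ are at least $-2R^k$. So \eqref{eq:gate} and the mirror give $\|x_c^k\|\le3R^k$ for the gates, which completes (I1).

Every scout in $\K_d(\vartheta^k)$ has ideal value at least $u_d^k-E^k$. The pacemaker $\sigma_dp_d$ has ideal value $\sigma_du_d^k-E^k$. Since $u_d^k\ge0$, the first set in \eqref{eq:family} yields
\[
I_{\T_\sigma}(y^k)\ge\sigma_du_d^k-E^k\qquad\text{for every corner }\sigma .
\]
Averaging and \eqref{eq:pi} then give $I_{(g,l)}(y^k)\ge\pi_lg_du_d^k-E^k$. Together with \eqref{eq:gate}, these are the lower bounds in (I4). The upper bounds follow by applying them to the mirror cells. The induction is complete.

\subsection{Completion of the proof}

By (I0), $u_d^k\ge0.9R^k-1$. By (I2), (I4) and \eqref{eq:E}, every pacemaker and every cell of a leak chain satisfies
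\[
\|x_c^k\|\ge\tfrac12(0.9R^k-1)-R^k/J\ge\tfrac14(R^k-2)\ge\tfrac18\big(e^{\nu S_k/4}-4\big).
\]
The last step uses \eqref{eq:growth} with $j=0$. These cells contain $2D\Delta+10DL$ agents, a fraction of $N$ that is bounded below independently of $\Delta$ and $L$. Undoing the rescaling gives \eqref{eq:lower}. \qed

\section{Stability at Small Step Sizes}

We need two lemmas. The first is the usual stability estimate for TD($\lambda$), extended to randomly skipped updates.

\begin{Lemma}\label{l:prod}
Let Assumptions~\ref{a:chain} and~\ref{a:feat} hold, and let $\Delta\ge1$. Let $b^0,b^1,\dots$ be independent Bernoulli variables with mean $1/\Delta$, independent of the trajectory. Put
\[
\Gamma_{j,k}:=(\I+\Delta b^{k-1}\eta^{k-1}\A^{k-1})\cdots(\I+\Delta b^j\eta^j\A^j).
\]
There are $c,C>0$, independent of $\Delta$, such that $\E\|\Gamma_{j,k}\|^2\le Ce^{-\sigma_0(S_k-S_j)}$ for every nonincreasing schedule with $\eta^0\le c/\Delta$.
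\end{Lemma}

Comparing a sum with an integral, we deduce that
\begin{equation}\label{eq:gain}
\sum_{j<k}\eta^j\big(\E\|\Gamma_{j+1,k}\|^2\big)^{1/2}\le C'\qquad\text{for all }k,
\end{equation}
with $C'$ independent of $\Delta$ and of the schedule. In the second lemma, $\osc$ is the maximum minus the minimum over the honest agents.

\begin{Lemma}\label{l:contract}
Let Assumption~\ref{a:net} hold, and consider scalars with $y_n^{j+1}=\operatorname{agg}_n(y^j)+f_n^j$ under any attack. With $\tau=\tau_\G$ and $h:=\frac12\Delta_\G^{-\tau}$,
\[
\osc y^{j+1}\le\osc y^j+\osc f^j,\qquad
\osc y^{j+\tau}\le(1-h)\osc y^j+\sum_{i=j}^{j+\tau-1}\osc f^i .
\]
\end{Lemma}

\subsection{Proof of Theorem~\ref{t:upper}}

Let $\Omega^k$ be the length of the diagonal of the bounding box of the honest deviations $x_n^k$. The corresponding length for their increments is at most $a_0\eta^k(\Omega^k+\delta_\infty)$. We prove $\Omega^k\le16a_0T_\G\delta_\infty\eta^k$ by induction, which gives \eqref{eq:cons}.

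Take $c\le1/(16a_0)$. The bound at time $j$ then implies $\Omega^j\le\delta_\infty$, so the increments at that time contribute at most $2a_0\delta_\infty\eta^j$. Since $\tau=2hT_\G$, the schedule satisfies $\eta^j/\eta^{j+\tau}\le e^{h/4}\le1+h/2$. For $k\le\tau$, Lemma~\ref{l:contract} gives $\Omega^k\le2a_0\delta_\infty\tau\eta^0\le4a_0\delta_\infty\tau\eta^k$. For later times it gives
\[
\Omega^{j+\tau}\le a_0\delta_\infty\eta^j\big(16T_\G(1-h)+2\tau\big)
=16a_0T_\G\delta_\infty\eta^j\big(1-\tfrac34h\big)
\le16a_0T_\G\delta_\infty\eta^{j+\tau}.
\]

For \eqref{eq:err} we use a matrix representation, as in \cite{wu}. Since $B_n\le q_n$, the $i$-th largest retained message of agent $n$ is at most its $i$-th largest honest message. The symmetric statement holds for the smallest messages. So the retained sum lies between the sums of the $N_n^*-1$ smallest and the $N_n^*-1$ largest honest messages. Hence aggregation in coordinate $d$ at time $j$ is multiplication by a row-stochastic $N\times N$ matrix $\mathbf Y^j(d)$, with entries at most $1/\min_nN_n^*$.

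Fix $k$. Define probability vectors by $\rho^k(d):=\one/N$ and $\rho^j(d)^\top:=\rho^{j+1}(d)^\top\mathbf Y^j(d)$. Their entries are at most $1/\min_nN_n^*$, so $\|\rho^j(d)-\one/N\|^2\le D_\G/N$. The point $\omega^j$ with $[\omega^j]_d:=\sum_n\rho_n^j(d)[x_n^j]_d$ lies in the bounding box. It satisfies $\omega^0=0$ and
\[
\omega^{j+1}=(\I+\eta^j\A^j)\omega^j+\eta^j\zeta^j,\qquad
[\zeta^j]_d=[z^j]_d\sum_n\rho_n^{j+1}(d)\big((\psi^j)^\top(x_n^j-\omega^j)+r_n^j-\bar r^j\big).
\]
The numbers $r_n^j-\bar r^j$ sum to zero. The Cauchy--Schwarz inequality thus gives, on every trajectory,
\[
\|\zeta^j\|\le\frac{2\Omega^j+\sqrt{D_\G}\,\delta}{1-\gamma\lambda}.
\]
With $\Delta=1$ in Lemma~\ref{l:prod}, we have $\omega^k=\sum_{j<k}\eta^j\Gamma_{j+1,k}\zeta^j$. Also $\|x_n^k\|\le\|\omega^k\|+\Omega^k$. Minkowski's inequality, the bound on $\Omega^j$ and \eqref{eq:gain} now give \eqref{eq:err}.

If $S_k\to\infty$, each fixed term of \eqref{eq:gain} tends to zero as $k\to\infty$. If also $\eta^j\to0$, the total contribution of the $\Omega^j$ therefore vanishes. \qed

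\subsection{Proof of Theorem~\ref{t:plane}}

The scalar trimmed mean $\operatorname{tm}$ is monotone and commutes with all affine maps of $\mathbb R$. Let $D=2$, and suppose that all received messages satisfy $a_1y_1+a_2y_2\le a_3$. Then
\[
a_1\operatorname{tm}(y_1)=\operatorname{tm}(a_1y_1)\le\operatorname{tm}(a_3-a_2y_2)=a_3-a_2\operatorname{tm}(y_2).
\]
So the coordinate-wise trimmed mean lies in the convex hull of the messages. The same is clear if $D=1$ or $q_n=0$.

On each trajectory, aggregation at time $j$ is thus given by one row-stochastic matrix for all coordinates. Its diagonal entries are at least $1/\Delta$, where $\Delta=\Delta_\G$. Write it as $\frac1\Delta\mathbf W_1^j+(1-\frac1\Delta)\mathbf W_0^j$, with $\mathbf W_1^j=\I$ and $\mathbf W_0^j$ row-stochastic. With $b^j$ as in Lemma~\ref{l:prod}, the linear part of \eqref{eq:x} equals
\[
\E_{b^j}\big[\mathbf W_{b^j}^j\otimes(\I+\Delta b^j\eta^j\A^j)\big].
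\]
By independence, the product of these operators over the times $j+1,\dots,k-1$ is $\E_b[\mathbf W\otimes\Gamma_{j+1,k}]$, where $\mathbf W$ is a random row-stochastic matrix. Its operator norm with respect to $\max_n\|x_n\|$ is at most $\E_b\|\Gamma_{j+1,k}\|$. Hence
\[
\max_n\|x_n^k\|\le\frac{\delta_\infty}{1-\gamma\lambda}\sum_{j<k}\eta^j\,\E_b\|\Gamma_{j+1,k}\| .
\]
The claim follows from the inequalities of Minkowski and Jensen and from \eqref{eq:gain}. \qed

\subsection{Proof of Corollary~\ref{c:main}}

(i) By Lemma~\ref{l:prod} and \eqref{eq:gain}, $\theta_{\rm c}^k$ is bounded in mean square for small step sizes. Since $\tau_\G,\Delta_\G\le N$, Theorem~\ref{t:upper} gives $\eta_{\rm crit}\ge cN^{-N-1}$. Conversely, take $\Delta=L=\lfloor N/(2C)\rfloor$ in Theorem~\ref{t:lower}. For large $N$, the constant step size $1/\Lambda=N^{-\Omega(N)}$ satisfies \eqref{eq:sched} and leads to divergence.

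(ii) Here $\theta_\lambda^\infty=0$, and $\bar\theta^k=\theta_{\rm c}^k$ has norm at least $\prod_{j<k}(1-a_0\eta^j)\ge e^{-2a_0S_k}$. (We may take $c\le1/(2a_0)$ in Theorem~\ref{t:lower}.) The root-mean-square error is therefore at least
\[
\max\{e^{-2a_0S_k},\ c\delta(e^{cS_k}-4)\}.
\]
Put $a:=2c/(c+2a_0)$. If $e^{(c+2a_0)S_k}\le1/\delta$, the first term is at least $\delta^{1-a/2}$. Otherwise $e^{cS_k}\ge\delta^{-a/2}$, which exceeds $8$ for small $\delta$. The second term is then at least $\frac c2\delta^{1-a/2}$. \qed

\section{Proofs of Supporting Lemmas}

\subsection{Proof of Lemma~\ref{l:pair}}

The two signs prescribe the entries $\sigma_d$ and $\sigma_e$ of the corners that we may use.

\emph{Case (a).} The entries $Q_{12},Q_{13},Q_{23}$ have frequencies $20,15,12$. Shifts by multiples of $1/3$ change only $Q_{12}$. Shifts by multiples of $1/4$ change only $Q_{13}$, and shifts by multiples of $1/5$ change only $Q_{23}$. In each case the changing sine is sampled at three or more equally spaced angles. These samples have mean $0$ and mean square $1/2$. So each sample differs from some other sample by at least $1/2$.

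Let $i$ be the third index. Choose a lag $\ell$ that changes only the entries $Q_{di}=-Q_{id}$ and has $|Q_{di}(\vartheta)-Q_{di}(\vartheta-\ell)|\ge16$. Choose $\sigma_i$ so that $\sigma_d\sigma_i$ has the sign of this difference. For the line $(\sigma,\ell)$, the term $\mathbf Q'$ contributes at least $16(1-\varrho)=8$ to the lead in coordinate $d$ at phase $\vartheta$. It contributes $0$ to the lead in coordinate $e$ at every phase. The term $\C$ contributes at least $-3$ to any lead.

Choose a second line in the same way, with $(e,\vartheta')$ in place of $(d,\vartheta)$. The scout formed by the two lines has both required leads at least $(8-3-3)/2=1$.

\emph{Case (b).} Multiply rows $d$ and $e$ of $\C$ by $\sigma_d$ and $\sigma_e$, respectively. These rows are orthogonal, so they agree in exactly six of the other twelve positions. In those six positions let $\sigma$ equal their common value. Let $\sigma$ agree with the first row in three of the remaining positions, and with the second row in the other three. Then $\sigma_d[\C\sigma]_d\ge5$ and $\sigma_e[\C\sigma]_e\ge5$. Both leads of the line $(\sigma,1)$ are at least $5-13/3>1/2$. \qed

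\subsection{Proof of Lemma~\ref{l:window}}

Fix an angle $\omega\in(0,\pi)$, an integer $P$, and vectors $\xi_m=a_m+\ii b_m\in\mathbb C^D$ of Euclidean norm at most $1$, for $0\le m<P$. Block $m$ consists of the states with $m/P\le s/J<(m+1)/P$. On it, set $\phi(s):=\re(e^{\ii s\omega}\xi_m)$. Then overwrite the features of the first $D$ states by the unit vectors, and set $\phi(J):=0$. Assumption~\ref{a:feat} holds.

Inside block $m$, apart from boundedly many steps, $\psi^k=\re\big(e^{\ii s^k\omega}(\gamma e^{\ii\omega}-1)\xi_m\big)$. Also $z^k=\re\big(e^{\ii s^k\omega}\xi_m/(1-\gamma\lambda e^{-\ii\omega})\big)$, up to an error that decays geometrically along the block. In the product $z^k(\psi^k)^\top$, the terms containing $e^{2\ii s^k\omega}$ have bounded partial sums. So the sum of the $\A^k$ over $n$ consecutive steps in block $m$ is $n\mathbf G_m+O(1)$, uniformly in $J$, where
\[
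\mathbf G_m=\tfrac12\re\chi\,(a_ma_m^\top+b_mb_m^\top)+\tfrac12\im\chi\,(b_ma_m^\top-a_mb_m^\top),
\qquad \chi:=\frac{\gamma e^{\ii\omega}-1}{1-\gamma\lambda e^{\ii\omega}} .
\]
Let $\mathbf G(t)$ be the $1$-periodic step function with these values. Then \eqref{eq:window} holds with $\mathbf G/c_*$ in place of $\tA$, with an error that tends to zero as $J\to\infty$. It remains to choose the parameters, independently of $J$, so that the integrals of $\mathbf G/c_*$ and $\tA$ differ by at most $\epsilon/2$ on every interval of length at most $2$.

The number $\chi$ is a positive multiple of
\[
-\big(1+\gamma^2\lambda-\gamma(1+\lambda)\cos\omega\big)+\ii\,\gamma(1-\lambda)\sin\omega ,
\]
so $\re\chi<0$.

\emph{Case (a).} Choose $\cos\omega=\gamma(1+\lambda)/(1+\gamma^2\lambda)$. Then
\[
\frac{|\re\chi|}{\im\chi}=\frac{\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)}}{\gamma(1-\lambda)}\longrightarrow0\qquad(\gamma\to1).
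\]
A skew-symmetric $3\times3$ matrix has rank at most two. So we can write $\tA(m/P)=K_0(b_ma_m^\top-a_mb_m^\top)$, with an absolute constant $K_0$ and admissible vectors $\xi_m$. Put $c_*:=\im\chi/(2K_0)$. If $P$ is large and $\gamma$ is close to $1$, then $\mathbf G/c_*$ is uniformly within $\epsilon/4$ of $\tA$.

\emph{Case (b).} The eigenvalues $4\pm\sqrt{13}$ of $4\I-\C$ lie in $(0,8)$. So $4\I-\C=8\sum_{d=1}^Df_df_d^\top$ for real vectors $f_d$ of norm at most $1$. Take $\omega=\pi/2$, let $P$ be a multiple of $D$, and let $\xi_m$ cycle through the $f_d$. Put $c_*:=|\re\chi|/(16D)$. The mean of $\mathbf G/c_*$ over any $D$ consecutive blocks is $\C-4\I$. The integrals thus differ by $O(1/P)$, and we take $P$ large. \qed

\subsection{Proof of Lemma~\ref{l:helly}}

If $|\mathcal F|\le2$, output a variable common to all the sets. Otherwise choose distinct $F_1,F_2,F_3\in\mathcal F$. By induction there is a formula for each family $\mathcal F\setminus\{F_i\}$. Output the median of these three formulas. For every $F\in\mathcal F$, at least two of them are at least $\min_{g\in F}y_g$, and hence so is their median. \qed

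\subsection{Proof of Lemma~\ref{l:track}}

Give the terminals and the root depth $0$. Give each gate outside the leak chains depth one more than the largest depth of its inputs. Give all cells of the leak chains one common depth, which exceeds the largest other depth by one. The maximum depth depends only on the template.

Put $M_0:=0$ and $M_i:=2M_{i-1}+12$. We show by induction on $j$ that the deficit $I_c(y^j)-[x_c^j]_d$ of a gate of depth $i$ is at most $M_iW^j$. At time $0$ this holds because $x^0=0$ and $y^0\le0$. The terminals and the root have nonpositive deficits at all times $j<k$.

Consider a gate of depth $i$ at time $j$. If it is a median cell, the median $m$ of its inputs is at least $I_c(y^j)-M_{i-1}W^j$. The other two averaged values are at least $I_c(y^j)-M_iW^j$. If it is an averaging cell, its aggregate is a convex combination that reproduces $I_c$ when applied to the ideal values. This combination gives weight at least $1/3$ to cells of smaller depth, and the remaining weight to cells of depth $i$. In both cases the aggregate is at least
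\[
I_c(y^j)-\big(\tfrac23M_i+\tfrac13M_{i-1}\big)W^j .
\]
The increment lowers the value by at most $W^j$, and the ideal value rises by at most $W^j$. The new deficit is therefore at most
\[
\big(\tfrac23M_i+\tfrac13M_{i-1}+2\big)W^j=\tfrac56M_iW^j\le M_iW^{j+1}.
\]
Take $C_0$ to be the largest $M_i$. \qed

\subsection{Proof of Lemma~\ref{l:prod}}

Fix an integer $M$ with $\sigma_0M\ge2C_{\rm mix}+1$, and take $c:=1/(4M^2a_0^2)$. Consider the block of times $i\le l<i+M$. Put $Y:=a_0\Delta\sum_lb^l\eta^l$, so that $Y\le1/2$. Expanding the product gives
\[
\Big\|\Gamma_{i,i+M}^\top\Gamma_{i,i+M}-\I-\sum_l\Delta b^l\eta^l\big(\A^l+(\A^l)^\top\big)\Big\|\le e^{2Y}-1-2Y\le4Y^2 .
\]
Moreover, $4\E Y^2\le4M^2a_0^2\Delta(\eta^i)^2\le\eta^i$.

Condition on $s^0,\dots,s^i$ and $b^0,\dots,b^{i-1}$. By \eqref{eq:mix}, the block multiplies the expected squared norm of a vector by at most
\[
1-2\sigma_0(S_{i+M}-S_i)+\sigma_0M\eta^i\le\exp\big(-\sigma_0(S_{i+M}-S_i)+\sigma_0M(\eta^i-\eta^{i+M})\big).
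\]
Here we used $S_{i+M}-S_i\ge M\eta^{i+M}$. Multiply these bounds over consecutive blocks. The last terms in the exponents telescope, and a final incomplete block costs a constant factor. Summing over the $D$ unit vectors bounds the squared operator norm. \qed

\subsection{Proof of Lemma~\ref{l:contract}}

Since $B_n\le q_n$, every retained message lies in the range of the honest values. This gives the first inequality. It also gives the second when $\osc y^j=0$. Otherwise, rescale so that the honest values at time $j$ have minimum $0$ and maximum $1$.

Let $U_0$ be the set of honest agents with value at least $1/2$, and let $V_0:=\mathcal N\setminus U_0$. Obtain $U_{i+1}$ from $U_i$ by adding every honest $n$ with more than $q_n$ in-neighbors in $U_i$. Define $V_i$ in the same way. We claim that $U_\tau=\mathcal N$ or $V_\tau=\mathcal N$.

Let $i(n)$ be the first index with $n\in U_{i(n)}$, capped at $\tau+1$. An agent with $i(n)\ge2$ belongs to $V_0$ and has at most $q_n$ in-edges from $U_{i(n)-2}$. Delete these edges. Every remaining honest edge $(m,n)$ then has $i(n)\le i(m)+1$. Do the same for the sets $V_i$, which deletes in-edges only at agents of $U_0$. Each agent has lost at most $q_n$ in-edges, so by Assumption~\ref{a:net} some agent reaches all others within $\tau$ steps. If it lies in $U_0$, then $i(n)\le\tau$ for all $n$. The other case is symmetric, and the claim follows.

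By symmetry, assume that $U_\tau=\mathcal N$. Subtract $\min_nf_n^i$ from all forcing terms at each time $i$. This changes no oscillation and keeps all honest values nonnegative. An agent of $U_{i+1}$ either belongs to $U_i$ or receives $q_n+1$ messages from $U_i$. In the second case, its largest retained message is at least the minimum over $U_i$. By induction, all agents of $U_i$ have value at least $\frac12\Delta_\G^{-i}$ at time $j+i$. At time $j+\tau$, all honest values therefore lie between $h$ and $1+\sum_i\osc f^i$. \qed

\end{document}
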